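\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\def\T{{\mathrm{\scriptstyle T}}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\R{\mathcal{R}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\title{Characteristics of precision matrix estimators that cannot be shrunk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molstad and Rothman select variables by penalizing the product of a precision matrix and a matrix of sample mean differences or cross-covariances. We ask which selections such a product can make. In regression with $r$ responses, a selection is possible exactly when an associated graph is generically globally rigid in $\mathbb{R}^{r-1}$. We find the exact number of false parameters that every consistent estimator of this form must select, and show that an adaptively weighted penalty selects no more. For a large class of sparsity patterns we give this number in closed form. For example, if each of $J$ classes has $s$ marker variables of its own, the correct selection has probability zero at every sample size once $J\geq 2s+3$. We also determine minimax rates over all estimators of this form, which can be much slower than those of direct estimators.
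\end{abstract}

\section{Introduction}
Discriminant vectors and multivariate regression coefficients both have the form $\Theta_*=\Omega_*B_*$, where $\Omega_*$ is a $p\times p$ precision matrix and $B_*$ is a $p\times r$ matrix of mean differences or cross-covariances. A common practice is to keep the sample version $\hat B$ of $B_*$ and to put all of the regularization into a positive definite $\hat\Omega$. We call any such product $\hat\Theta=\hat\Omega\hat B$ a \emph{plug-in estimator}. Ridge regression is an example, as is discriminant analysis with the graphical lasso. To make a plug-in estimator select variables, \citet{MR} proposed
\begin{equation}\label{eq:MR}
\hat\Omega=\argmin_{\Omega\in\mathbb{S}^p_+}\left\{\tr(S\Omega)-\log\det(\Omega)+\lambda|\Omega\hat BH|_1\right\}.
\end{equation}
Here $S$ is the sample covariance matrix, $\mathbb{S}^p_+$ is the positive definite cone, $|\cdot|_1$ is the entrywise $L_1$ norm, and the known matrix $H$ forms the contrasts of interest. Their framework is more general, but \eqref{eq:MR} is the case used for linear discriminant analysis and regression. One of its attractions is that each pair of classes can have its own set of selected variables.

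Not every selection is available, however. Suppose that there are three responses and that the $j$th depends only on the $j$th predictor. To select this model, $\hat\Theta$ must have nonzero entries $t_1,t_2,t_3$ on its diagonal and zeros elsewhere. The matrix $\hat B^\T\hat\Theta=\hat B^\T\hat\Omega\hat B$ is symmetric, so $\hat B_{ij}t_i=\hat B_{ji}t_j$, and hence
$$\hat B_{12}\hat B_{23}\hat B_{31}=\hat B_{21}\hat B_{32}\hat B_{13}.$$
This identity holds for $B_*$, but for $\hat B$ it has probability zero. No penalty, tuning parameter or sample size produces the true model. In this paper we determine which models can be selected, how many errors are forced, and how much estimation accuracy is lost.

Existing theory does not address these questions. \citet{MR} proved upper bounds on estimation error when $B_*H$ has rank $p$. For direct estimators, which do not pass through a precision matrix, there are convergence rates and minimax results with two classes \citep{CL,CZ} and selection consistency results with several \citep{GK,MYZ}. \citet{LQ} bounded classification error when the number of classes grows. We know of no earlier description of the selections open to plug-in estimators, and of no minimax lower bound that separates them as a class from direct estimators. Graph rigidity has been used in Gaussian models to decide when a maximum likelihood estimator exists \citep{GS,Bern}. Here it decides where an estimator can vanish.

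\section{Proposed method}\label{sec:method}
Throughout, $2\leq r\leq p$, the matrix $B_*$ has rank $r$, and $\Sigma_*=\Omega_*^{-1}$. The matrix $H\in\mathbb{R}^{r\times b}$ has rank $r$, and its columns are pairwise linearly independent. In regression, $H=I_r$. In discriminant analysis with class means $\mu_{*1},\dots,\mu_{*J}$, we have $r=J-1$, the columns of $B_*$ are $\mu_{*j}-\mu_{*J}$, and the columns of $B_*H$ are all of the pairwise differences. We write $\beta_{*j}=\Omega_*\mu_{*j}$.

The \emph{pattern} $\G(\Theta)$ of $\Theta\in\mathbb{R}^{p\times r}$ is the set of positions of the nonzero entries of $\Theta H$. Define
$$L(\G)=\{M\in\mathbb{R}^{p\times r}:\G(M)\subseteq\G\},\qquad L_\Theta=L\{\G(\Theta)\},\qquad \df(\Theta)=\dim L_\Theta .$$
Thus $\df(\Theta)$ is the number of free parameters in the model selected by $\Theta$. In regression it is the number of nonzero coefficients. In discriminant analysis, each variable contributes one less than the number of distinct values that its coefficient takes across the classes.

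Let $\mathbb{A}^r$ be the space of skew-symmetric $r\times r$ matrices, and let
$$T_B(M)=B^\T M-M^\T B\in\mathbb{A}^r .$$
Every plug-in estimator satisfies the $\binom r2$ linear equations $T_{\hat B}(\hat\Theta)=0$, whose coefficients are noisy. The next quantity counts the equations that the parameters of a model cannot absorb. For $\Theta$ of rank $r$ and $B=\Omega^{-1}\Theta$, define the \emph{deficiency}
\begin{equation}\label{eq:delta}
\delta(\Omega,\Theta)=\binom r2-\dim T_B(L_\Theta)=\dim\{K\in\mathbb{A}^r: BK\perp L_\Theta\}.
\end{equation}
The two expressions agree because $\langle K,T_B(M)\rangle=2\langle BK,M\rangle$ in the trace inner product. Rank conditions of the second form appear in the identification of rotations in econometrics \citep{BK}. The dependencies behind the first form are those of the wedge power matroids studied by \citet{Brak}.

We will show that $\delta(\Omega_*,\Theta_*)$ false parameters cannot be avoided. To select no more than this, we propose to give \eqref{eq:MR} the adaptive weights of \citet{Zou}. With $\bar\Theta=S^{-1}\hat B$, let $\tilde\Theta=\tilde\Omega\hat B$, where
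\begin{equation}\label{eq:adaptive}
\tilde\Omega=\argmin_{\Omega\in\mathbb{S}^p_+}\left\{\tr(S\Omega)-\log\det(\Omega)+\lambda_n\sum_{k,j}\frac{|(\Omega\hat BH)_{kj}|}{|(\bar\Theta H)_{kj}|}\right\}.
\end{equation}
This problem is convex. The algorithm of \citet{MR} applies to it once each entry is given its own threshold in the soft-thresholding step.

\section{Statistical Properties}
\subsection{Patterns that can be selected}
Let $\mathcal{B}(\G)$ be the set of $B\in\mathbb{R}^{p\times r}$ such that $\Omega B\in L(\G)$ for some $\Omega\in\mathbb{S}^p_+$. We call $\G$ \emph{attainable} if $\mathcal{B}(\G)$ has positive Lebesgue measure. If $\G$ is not attainable and $\hat B$ has a density, then with probability one no plug-in estimator has its pattern contained in $\G$. With Gaussian data, $\hat B$ has a density in discriminant analysis once every class is observed, and in regression once the sample size $n$ exceeds $r$. In particular, $p$ may exceed $n$.

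When $H=I_r$, we associate a graph with $\G$. Its vertices are the $p$ predictors and the $r$ responses. Any two predictors are adjacent, any two responses are adjacent, and predictor $k$ is adjacent to response $j$ if $(k,j)\in\G$. A graph is \emph{generically globally rigid} in $\mathbb{R}^d$ if every placement of its vertices with algebraically independent coordinates is determined, up to congruence, by its edge lengths.

\begin{theorem}\label{thm:attain}
Let $\G$ be the pattern of a matrix of rank $r$. The following are equivalent:
\begin{itemize}
\item[(i)] $\G$ is attainable;
\item[(ii)] $\delta(\Omega,\Theta)=0$ for some, and then for almost all, pairs $(\Omega,\Theta)$ in which $\Theta$ has rank $r$ and pattern $\G$;
\item[(iii)] for every $\lambda>0$, the estimator \eqref{eq:MR} satisfies $\G(\hat\Omega\hat B)=\G$ on a set of $(S,\hat B)\in\mathbb{S}^p_+\times\mathbb{R}^{p\times r}$ of positive measure.
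\end{itemize}
If $H=I_r$, they hold if and only if the graph of $\G$ is generically globally rigid in $\mathbb{R}^{r-1}$.
\end{theorem}

By (iii), the estimator \eqref{eq:MR} can select every pattern that any plug-in estimator can. In the example of Section 1 with $p=3$, the graph is the triangular prism, which is rigid in the plane but not globally rigid. Theorem \ref{thm:attain} gives the following counting rules.

\begin{corol}\label{cor:count}
(i) If $\hat B$ has a density, then almost surely every plug-in estimator has $\df(\hat\Theta)\geq\binom r2+1$.

(ii) Let $H=I_r$, let $\G$ be as in Theorem \ref{thm:attain}, and let $s_1\leq\dots\leq s_r$ be the sizes of its columns. If $\G$ is attainable, then $s_1+\dots+s_t\geq\binom t2+1$ for all $t$. If $s_t\geq t$ for all $t$, then $\G$ is attainable.
\end{corol}

The necessary condition in (ii) implies $s_t\geq t/2$, so the two conditions differ by at most a factor of two. By (i), if each response depends on $s$ predictors, then the proportion of selected coefficients that are false is almost surely at least $1-2s/(r-1)$.

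\subsection{The number of false selections}
We next let $n$ grow with the parameters fixed.

\begin{assumption}\label{A1}
The pair $n^{1/2}(\hat B-B_*,S-\Sigma_*)$ converges in distribution to a pair $(V_1,V_2)$ that has a density on $\mathbb{R}^{p\times r}\times\mathbb{S}^p$, where $\mathbb{S}^p$ is the space of symmetric matrices.
\end{assumption}

Assumption \ref{A1} holds in the Gaussian discriminant analysis and regression models.

\begin{theorem}\label{thm:false}
Suppose Assumption \ref{A1} holds, and let $\delta_*=\delta(\Omega_*,\Theta_*)$.

(i) Let $\hat\Theta$ be any plug-in estimator that converges to $\Theta_*$ in probability. Then $T_{B_*}(\hat\Theta-\bar\Theta)=o_P(n^{-1/2})$, and with probability tending to one,
$$\G(\hat\Theta)\supseteq\G(\Theta_*),\qquad \df(\hat\Theta)\geq\df(\Theta_*)+\delta_* .$$

(ii) If $n\lambda_n\to\infty$ and $\lambda_n=O(n^{-1/2})$, then the estimator \eqref{eq:adaptive} satisfies $\|\tilde\Omega-\Omega_*\|_F=O_P(n^{-1/2})$, and with probability tending to one, $\df(\tilde\Theta)=\df(\Theta_*)+\delta_*$.
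\end{theorem}

The first conclusion explains our title. There are $\binom r2$ linear functions of $\Theta_*$ for which every consistent plug-in estimator agrees to first order with the unpenalized one. The remaining conclusions show that a plug-in estimator can be consistent for both $\Theta_*$ and its pattern if and only if $\delta_*=0$. By contrast, thresholding the entries of $\bar\Theta H$ at $n^{-1/4}$ recovers the pattern at every parameter value.

\subsection{A formula for the deficiency}
The space $L_\Theta$ constrains each row separately. Call a variable \emph{specific} if it contributes at most one free parameter, and \emph{shared} if it contributes all $r$. In regression, a specific predictor enters at most one equation and a shared predictor enters all of them. In discriminant analysis, a specific variable divides the classes into at most two groups, which may differ from one variable to the next, while a shared variable distinguishes every pair.

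Let $w_d$ be the least number of specific variables that, together with the shared variables, support a $d$-dimensional subspace of the column space of $\Theta$. When there are no shared variables, $w_1,\dots,w_r$ are the generalized Hamming weights of that space \citep{Wei}.

\begin{theorem}\label{thm:formula}
Let $\Theta$ have rank $r$. Suppose that $f$ variables are shared and the others are specific. Then for almost every $\Omega\in\mathbb{S}^p_+$,
\begin{equation}\label{eq:formula}
\delta(\Omega,\Theta)=\max\left[0,\ \max_{1\leq d\leq r-f}\left\{\binom d2+1-w_{d+f}\right\}\right],
\end{equation}
where the right side is zero if $f\geq r$. For every $\Omega$, the right side is a lower bound on $\delta(\Omega,\Theta)$.
\end{theorem}

If responses depend on disjoint sets of predictors, then $w_d=s_1+\dots+s_d$, so the necessary condition in Corollary \ref{cor:count}(ii) is also sufficient. We do not have a closed formula when some variables are neither specific nor shared. Theorems \ref{thm:attain} and \ref{thm:false} still apply to such patterns, and \eqref{eq:delta} is evaluated by one rank computation.

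\subsection{Minimax rates}
Finally, we let the dimensions grow. We observe $r$ independent samples of size $m$, the $j$th from ${\rm N}_p(\mu_{*j},\Sigma_*)$. Here we take $B_*=(\mu_{*1},\dots,\mu_{*r})$, so that $\Theta_*=(\beta_{*1},\dots,\beta_{*r})$, and $\hat B$ is the matrix of sample means.

\begin{assumption}\label{A2}
For a constant $k_1\geq2$, the eigenvalues of $\Omega_*$ and the singular values of $\Theta_*$ lie in $[k_1^{-1},k_1]$. Each column of $\Theta_*$ has at most $s$ nonzero entries.
\end{assumption}

\begin{assumption}\label{A3}
For a constant $\alpha\in(0,1)$, we have $s\geq2$, $4rs\leq p^\alpha$ and $m\geq128\,s\log p$.
\end{assumption}

Let $R_1$ and $R_F$ be the minimax values of $E|\hat\Theta-\Theta_*|_1$ and $E\|\hat\Theta-\Theta_*\|_F$ over the parameters satisfying Assumption \ref{A2}. Let $R_1^{\rm plug}$ and $R_F^{\rm plug}$ be the minimax values when $\hat\Theta$ must be a plug-in estimator, with $\hat\Omega$ an arbitrary function of the data.

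\begin{theorem}\label{thm:minimax}
Under Assumption \ref{A3}, up to constants that depend only on $k_1$ and $\alpha$,
\begin{align*}
R_1&\asymp rs\left(\frac{\log p}{m}\right)^{1/2},&
R_1^{\rm plug}&\asymp R_1+r^2\left(\frac{s}{m+r^2+rs\log p}\right)^{1/2},\\
R_F&\asymp\left(\frac{rs\log p}{m}\right)^{1/2},&
R_F^{\rm plug}&\asymp R_F+\frac{r}{(m+p)^{1/2}} .
\end{align*}
\end{theorem}

The rates on the left are the usual sparse rates, and the additional terms on the right are new. The $L_1$ loss is the one used for the characteristic by \citet{MR}. In this loss, the zero estimator has maximum risk of order $rs^{1/2}$. A direct estimator has risk $o(rs^{1/2})$ as soon as $m\gg s\log p$, and so does a plug-in estimator if $r\ll s\log p$. Once $r$ is of order $s\log p$ or larger, a plug-in estimator needs $m\gg r^2$.

The additional Frobenius error behaves differently, since it decreases to zero at a polynomial rate in $p$. Uninformative variables allow the symmetry equations to be solved by many very small coefficients. Our results therefore do not conflict with the good classification performance reported for \eqref{eq:MR}.

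All of these costs come from holding $\hat B$ fixed. Any estimators $\check\Theta$ and $\hat\Omega$ define a valid fitted model if $B_*$ is re-estimated by $\hat\Omega^{-1}\check\Theta$, as in the two-step discriminant procedure of \citet{WT}.

\section{Examples}
Consider discriminant analysis with $J\geq3$ classes in which $\beta_{*1},\dots,\beta_{*J}$ have disjoint supports $\mathcal{I}_1,\dots,\mathcal{I}_J$ of size $s$. Every variable is specific and $\df(\Theta_*)=sJ$. The column space of $\Theta_*$ is $\{\sum_jc_j\beta_{*j}:\sum_jc_j=0\}$, so $w_d=s(d+1)$. The function $\binom d2+1-s(d+1)$ is convex in $d$ and negative at $d=1$. Hence for almost every $\Omega_*$,
$$\delta_*=\max\left\{0,\binom{J-1}{2}+1-sJ\right\}.$$
By Theorem \ref{thm:attain} and Corollary \ref{cor:count}(i), the true pattern is attainable if and only if $J\leq2s+2$.

Both simulation models of \citet{MR} are of this kind, with $3\leq J\leq10$. Their patterns are attainable in this range, but their structured covariance matrices make the deficiency larger than its generic value. Let $\theta_k^\T$ be the $k$th row of $\Theta$. When all variables are specific, $L_\Theta=\{\diag(x)\Theta:x\in\mathbb{R}^p\}$, and for $B=\Sigma\Theta$,
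\begin{equation}\label{eq:rankone}
T_B\{\diag(x)\Theta\}=\sum_{k<l}\Sigma_{kl}(x_l-x_k)(\theta_k\theta_l^\T-\theta_l\theta_k^\T).
\end{equation}

\textit{Model 1.} The $\mathcal{I}_j$ are consecutive blocks of four variables, the nonzero coefficients are equal, and $\Sigma_{*kl}=0.9^{|k-l|}$. Then \eqref{eq:rankone} depends on $x$ only through the $2J-2$ sums $\sum_{l\in\mathcal{I}_j}0.9^{l}x_l$ $(j>1)$ and $\sum_{k\in\mathcal{I}_j}0.9^{-k}x_k$ $(j<J)$. The vector of ones makes these sums nonzero but makes \eqref{eq:rankone} vanish. The map therefore has rank at most $2J-3$, and $\delta_*\geq\binom{J-1}{2}-2J+3$. This is positive for $J\geq6$. At $J=10$, a consistent plug-in estimator must add at least 19 false parameters to the 40 true ones as $n\to\infty$.

\textit{Model 2.} The blocks have five variables, the nonzero coefficients are equal, and the informative variables have unit variance and common correlation $0.5$ and are independent of the others. The columns of $\Theta_*$ sum to zero, so $B_*=\Theta_*/2$ and $B_*^\T\diag(x)\Theta_*$ is always symmetric. Thus $\delta_*=\binom{J-1}{2}$, which is positive for every $J\geq3$. At $J=10$, at least 36 false parameters must be added to the 50 true ones, and \eqref{eq:adaptive} adds exactly 36 with probability tending to one.

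\section*{Supplementary Material}
The proofs of all results follow the references.

\clearpage
\appendix
\section{Proofs}
\subsection{Notation}
We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\sigma_r(\cdot)$ for the $r$th largest singular value. For a position $e=(k,j)$, let $\ell_e(M)=(MH)_{kj}$. By our condition on $H$, the linear forms $\ell_e$ are pairwise linearly independent. Let $\mathcal{C}(B)=\{\Omega B:\Omega\in\mathbb{S}^p_+\}$. We repeatedly use the fact that a matrix with polynomial entries attains its largest rank almost everywhere.

\subsection{Proof of Theorem \ref{thm:attain}}
The first lemma is classical \citep{KM} and is familiar from quasi-Newton methods with several secant equations \citep{Sch}.

\begin{lemma}\label{lem:cone}
If $B$ has rank $r$, then $\mathcal{C}(B)=\{M:B^\T M\in\mathbb{S}^r_+\}$ and $\{UB:U\in\mathbb{S}^p\}=\ker T_B$. Moreover, $T_B$ maps onto $\mathbb{A}^r$.
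\end{lemma}

\begin{proof}
In both identities the left side is clearly contained in the right. Suppose $B^\T M\in\mathbb{S}^r_+$, and set
$$\Omega=M(B^\T M)^{-1}M^\T+I_p-B(B^\T B)^{-1}B^\T .$$
Then $\Omega B=M$ and $\Omega$ is positive semidefinite. If $x^\T\Omega x=0$, then $x=Bv$ with $M^\T Bv=0$, so $x=0$. If $B^\T M$ is only symmetric, apply this to $M+cB$ for large $c$ and take $U=\Omega-cI_p$. Finally, $T_B\{B(B^\T B)^{-1}K/2\}=K$ for $K\in\mathbb{A}^r$.
\end{proof}

Represent a placement of $N$ vertices in $\mathbb{R}^d$ by the $N\times(d+1)$ matrix $P$ consisting of a column of ones followed by the coordinates. A \emph{stress matrix} is a matrix $W\in\mathbb{S}^N$ with $WP=0$ that vanishes at all pairs of distinct nonadjacent vertices. We use the following results, which are Theorems 2.6 and 2.10 in \citet{CGT}; the first is due to \citet{Con}.

\begin{lemma}\label{lem:rigid}
Let a graph have $N\geq d+2$ vertices. If some placement in $\mathbb{R}^d$ with algebraically independent coordinates has a stress matrix of rank $N-d-1$, then the graph is generically globally rigid in $\mathbb{R}^d$. Conversely, if the graph is generically globally rigid in $\mathbb{R}^d$, then every placement in some nonempty open set has a positive semidefinite stress matrix of rank $N-d-1$.
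\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
All sets below are semialgebraic and hence measurable. Let $L=L(\G)$, and let $L^\circ$ consist of its members with rank $r$ and pattern $\G$. This is an open subset of $L$ of full measure.

We first show that (i) and (ii) are equivalent. The set $\mathcal{B}(\G)$ is the image of $\mathbb{S}^p_+\times L$ under $(\Sigma,\Theta)\mapsto B=\Sigma\Theta$. With $\Omega=\Sigma^{-1}$, the derivative of this map is
$$(V,M)\mapsto\Sigma(\Omega V\Omega B+M),\qquad (V,M)\in\mathbb{S}^p\times L .$$
If $\Theta$ has rank $r$, then by Lemma \ref{lem:cone} its range is $\Sigma(\ker T_B+L)$. So the derivative is onto if and only if $T_B(L)=\mathbb{A}^r$, a condition that holds either almost everywhere or nowhere. In the first case (ii) holds, and the image of $\mathbb{S}^p_+\times L^\circ$ contains a nonempty open set $\mathcal{O}$, which gives (i). In the second case (ii) fails, and every member of $\mathcal{B}(\G)$ is a critical value or has rank less than $r$. Then (i) fails by Sard's theorem.

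Clearly (iii) implies (i). Assume (ii), fix $B\in\mathcal{O}$, and choose $\Omega_0\in\mathbb{S}^p_+$ with $\Omega_0B\in L^\circ$. Define $A_e\in\mathbb{S}^p$ by $\langle A_e,U\rangle=\ell_e(UB)$, and let $\U=\{U\in\mathbb{S}^p:UB\in L\}$. The $A_e$ with $e\notin\G$ span $\U^\perp$. For $\Omega\in\U$ near $\Omega_0$ and $|z_e|<1$, set
$$S(\Omega,z)=\Omega^{-1}-\lambda\sum_{e\in\G}{\rm sign}\{\ell_e(\Omega_0B)\}A_e-\lambda\sum_{e\notin\G}z_eA_e .$$
After multiplying $\Omega_0$ by a small positive number, we may assume $S(\Omega_0,0)\in\mathbb{S}^p_+$. The display is the subgradient equation of the strictly convex problem \eqref{eq:MR}. Hence $\Omega$ is the solution for the data $\{S(\Omega,z),B\}$, and $\Omega B$ has pattern $\G$.

The derivative of $S(\Omega,z)$ at $(\Omega_0,0)$ has range $\Omega_0^{-1}\U\Omega_0^{-1}+\U^\perp$. A symmetric matrix $U$ orthogonal to this range lies in $\U$ and satisfies $\tr(U\Omega_0^{-1}U\Omega_0^{-1})=0$, so $U=0$. Thus the derivative is onto, and for each $B\in\mathcal{O}$ a nonempty open set of $S$ gives the pattern $\G$. Fubini's theorem gives (iii).

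Now let $H=I_r$, and place the graph of $\G$ in $\mathbb{R}^{r-1}$. We use the description of stress matrices by Gale matrices, as in \citet{Alf}. Let $P_1$ and $P_2$ be the rows of $P$ for the predictors and the responses. For almost every placement the square matrix $P_2$ is invertible, and we put $B=-P_1P_2^{-1}$. The first column of $P$ consists of ones, so $B1_r=-1_p$. The map $P\mapsto(B,P_2)$ is a diffeomorphism onto the product of the affine space $\{B:B1_r=-1_p\}$ and the set of invertible $P_2$ with first column $1_r$.

The column space of $P$ is the kernel of $(I_p,B)$. The positive semidefinite matrices of rank $p$ with $WP=0$ are therefore
$$W=(I_p,B)^\T\Omega(I_p,B)=\begin{pmatrix}\Omega&\Omega B\\ B^\T\Omega&B^\T\Omega B\end{pmatrix},\qquad\Omega\in\mathbb{S}^p_+ .$$
Such a $W$ is a stress matrix exactly when $\Omega B\in L$. So $P$ has a positive semidefinite stress matrix of rank $p$ if and only if $B\in\mathcal{B}(\G)$.

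The set $\mathcal{B}(\G)$ is invariant under $B\mapsto DB$ for invertible diagonal $D$, since we can replace $\Omega$ by $D^{-1}\Omega D^{-1}$. It therefore has positive measure if and only if it meets $\{B:B1_r=-1_p\}$ in a set of positive relative measure. Hence (i) holds if and only if the placements with a positive semidefinite stress matrix of rank $p$ have positive measure. Almost every placement has algebraically independent coordinates, so Lemma \ref{lem:rigid} with $N=p+r$ and $d=r-1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
There are finitely many patterns, so almost surely every member of $\mathcal{C}(\hat B)$ has rank $r$ and an attainable pattern. For such a pattern $\G$, choose $(\Omega,\Theta)$ as in Theorem \ref{thm:attain}(ii), and let $B=\Omega^{-1}\Theta$. Then $T_B$ maps $L(\G)$ onto $\mathbb{A}^r$ and has $\Theta\neq0$ in its kernel. This proves (i).

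For (ii), order the columns by size, and consider the matrices $K\in\mathbb{A}^r$ that vanish outside the leading $t\times t$ block. By \eqref{eq:delta}, the map sending $K$ to the entries of $BK$ in $\G$ is injective. These entries vanish outside the first $t$ columns, and they satisfy the nontrivial equation $\langle BK,\Theta\rangle=0$. Hence $\binom t2\leq s_1+\dots+s_t-1$.

For the last claim we use a recursive construction like that of \citet{RWZ}. Suppose $s_t\geq t$ for all $t$, and let all minors of $B$ be nonzero. By choosing the $t$th column of $\Theta\in L(\G)$, we can give the first $t$ entries of the $t$th column of $B^\T\Theta$ any values. For $t=1,\dots,r$ in turn, choose the first $t-1$ of them to make the leading $t\times t$ block symmetric, and the last large enough to make it positive definite. Then $B\in\mathcal{B}(\G)$ by Lemma \ref{lem:cone}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:false}}
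Write $\G_*=\G(\Theta_*)$, $L_*=L(\G_*)$ and $T_*=T_{B_*}$. For any subspace $L\supseteq L_*$,
\begin{equation}\label{eq:dims}
\dim L-\dim L_*=\{\dim T_*(L)-\dim T_*(L_*)\}+\{\dim(L\cap\ker T_*)-\dim(L_*\cap\ker T_*)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:false}(i)]
The equation $T_{\hat B}(\hat\Theta)=0$ can be written as $T_*(\hat\Theta)=T_{\hat\Theta}(\hat B-B_*)$. By consistency,
$$n^{1/2}T_*(\hat\Theta)=T_{\Theta_*}\{n^{1/2}(\hat B-B_*)\}+o_P(1).$$
The same expansion holds for $\bar\Theta$, which gives the first claim. The right side converges in distribution to $T_{\Theta_*}(V_1)$, and this limit has a density on $\mathbb{A}^r$ because $T_{\Theta_*}$ is onto.

Let $\G$ be a pattern for which $T_*\{L(\G)\}$ is a proper subspace of $\mathbb{A}^r$. If $\G(\hat\Theta)=\G$, then $n^{1/2}T_*(\hat\Theta)$ lies in this closed null set. By the portmanteau theorem, this has probability tending to zero. There are finitely many patterns, so with probability tending to one $T_*(L_{\hat\Theta})=\mathbb{A}^r$ and, by consistency, $\G(\hat\Theta)\supseteq\G_*$. For $L=L_{\hat\Theta}$, the first term in \eqref{eq:dims} then equals $\delta_*$ and the second is nonnegative.
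\end{proof}

For (ii), let $N_n=n^{1/2}(\bar\Theta-\Theta_*)$. It converges in distribution to $N=\Omega_*(V_1-V_2\Theta_*)$, which has a density. With probability tending to one, $S$ is positive definite and \eqref{eq:adaptive} is well defined. The weights $a_e=|\ell_e(\bar\Theta)|^{-1}$ satisfy
$$a_e=O_P(1)\quad(e\in\G_*),\qquad a_e=n^{1/2}|\ell_e(N_n)|^{-1}=O_P(n^{1/2})\quad(e\notin\G_*).$$
The subgradient equation for \eqref{eq:adaptive} is
\begin{equation}\label{eq:kkt}
\tr\{(S-\tilde\Omega^{-1})U\}+\lambda_n\sum_ea_ez_e\ell_e(U\hat B)=0\qquad(U\in\mathbb{S}^p),
\end{equation}
where $|z_e|\leq1$, and $z_e$ is the sign of $\ell_e(\tilde\Theta)$ when this is nonzero.

\begin{lemma}\label{lem:rootn}
Under the conditions of Theorem \ref{thm:false}(ii), $\Delta=\tilde\Omega-\Omega_*=O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\gamma_1,\dots,\gamma_p$ be the eigenvalues of $S^{1/2}\tilde\Omega S^{1/2}$. Comparing the objective function at $\tilde\Omega$ and at $S^{-1}$ gives
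$$\sum_i(\gamma_i-\log\gamma_i-1)+\lambda_n\sum_ea_e|\ell_e(\tilde\Theta)|\leq\lambda_npb .$$
All terms on the left are nonnegative. Hence $\Delta=o_P(1)$, and $|\ell_e(\tilde\Theta)|\leq pb|\ell_e(\bar\Theta)|$ for all $e$. For $e\notin\G_*$ it follows that
$$\ell_e(\Delta B_*)=\ell_e(\tilde\Theta)-\ell_e\{\tilde\Omega(\hat B-B_*)\}=O_P(n^{-1/2}).$$
Let $U$ be the orthogonal projection of $\Delta$ onto the fixed subspace $\{V\in\mathbb{S}^p:VB_*\in L_*\}$. The last display shows that $\Delta-U=O_P(n^{-1/2})$.

For $e\notin\G_*$ we have $\ell_e(U\hat B)=\ell_e\{U(\hat B-B_*)\}$, so the penalty term in \eqref{eq:kkt} is $O_P(\lambda_n)\|\Delta\|_F$. Since $S-\Sigma_*=O_P(n^{-1/2})$, this gives $\tr\{(\Sigma_*-\tilde\Omega^{-1})U\}=O_P(n^{-1/2})\|\Delta\|_F$. Using $\Sigma_*-\tilde\Omega^{-1}=\Sigma_*\Delta\tilde\Omega^{-1}$,
$$\tr(\Sigma_*\Delta\tilde\Omega^{-1}\Delta)=\tr\{(\Sigma_*-\tilde\Omega^{-1})U\}+\tr\{\Sigma_*\Delta\tilde\Omega^{-1}(\Delta-U)\}=O_P(n^{-1/2})\|\Delta\|_F .$$
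The left side is at least $\|\Delta\|_F^2/(\|\Omega_*\|\,\|\tilde\Omega\|)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}(ii)]
By Lemma \ref{lem:rootn} and the proof of (i), it remains to show that the second term in \eqref{eq:dims} vanishes for $L=L_{\tilde\Theta}$ with probability tending to one. Fix a pattern $\G\supseteq\G_*$ for which it does not vanish, and fix signs $\epsilon_e$ for $e\in\G\setminus\G_*$. Let $\mathcal{E}_n$ be the event that $\tilde\Theta$ has this pattern and these signs. There are finitely many choices, so it suffices to prove ${\rm pr}(\mathcal{E}_n)\to0$.

Choose $M\in L(\G)\cap\ker T_*$ with $M\notin L_*$. By Lemma \ref{lem:cone}, $M=UB_*$ for a fixed $U\in\mathbb{S}^p$. Use this $U$ in \eqref{eq:kkt}. The trace is $O_P(n^{-1/2})$ by Lemma \ref{lem:rootn}. Since $\ell_e(U\hat B)=\ell_e(M)+O_P(n^{-1/2})$, the positions $e\in\G_*$ and $e\notin\G$ contribute $O_P(\lambda_n)$. Dividing by $\lambda_nn^{1/2}$, we find that on $\mathcal{E}_n$,
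$$\psi(N_n)\equiv\sum_{e\in\G\setminus\G_*}\frac{\epsilon_e\ell_e(M)}{|\ell_e(N_n)|}=O_P\{(n\lambda_n)^{-1}+n^{-1/2}\}=o_P(1).$$

On each region where the signs of the $\ell_e$ are constant, $\psi$ equals a rational function $\sum_ec_e/\ell_e$. Some $c_e$ is nonzero because $M\notin L_*$. The forms are pairwise linearly independent, so this function has a pole along $\ell_e=0$ and is not identically zero. Thus $\psi$ is continuous and nonzero almost everywhere. Hence $\psi(N_n)$ converges in distribution to $\psi(N)$, which is nonzero almost surely, and ${\rm pr}(\mathcal{E}_n)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:formula}}
We use the following form of Edmonds' matroid intersection theorem \citep{Lov}.

\begin{lemma}\label{lem:edmonds}
Let $u_e$ and $v_e$ be vectors indexed by a finite set $\mathcal{E}$. For almost every $t\in\mathbb{R}^{\mathcal{E}}$, the rank of $\sum_et_eu_ev_e^\T$ is
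$$\min_{\mathcal{D}\subseteq\mathcal{E}}\left[\dim{\rm span}\{u_e:e\notin\mathcal{D}\}+\dim{\rm span}\{v_e:e\in\mathcal{D}\}\right].$$
\end{lemma}

\begin{lemma}\label{lem:specific}
Let $\Theta\in\mathbb{R}^{p\times r}$ have rank $r\geq1$. For $\X\subseteq\{1,\dots,p\}$, let $d(\X)$ be the dimension of the space of vectors $\Theta v$ supported on $\X$, and let $w_d=\min\{|\X|:d(\X)\geq d\}$. For almost every $\Sigma\in\mathbb{S}^p$, the matrices $K\in\mathbb{A}^r$ for which $\Sigma\Theta K\Theta^\T$ has zero diagonal form a space of dimension
$$\max\left[0,\ \max_{1\leq d\leq r}\left\{\binom d2+1-w_d\right\}\right].$$
\end{lemma}

\begin{proof}
The required dimension, say $\delta$, is $\binom r2$ minus the rank of the linear function of $x$ in \eqref{eq:rankone}. That function is a sum of maps of rank at most one, with coefficients $\Sigma_{kl}$. We apply Lemma \ref{lem:edmonds}, where $\mathcal{E}$ is the edge set of the complete graph on $\{1,\dots,p\}$, $u_{kl}=\theta_k\theta_l^\T-\theta_l\theta_k^\T$, and $v_{kl}^\T x=x_l-x_k$.

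If the graph with edge set $\mathcal{D}$ has components $\X_1,\dots,\X_c$, then $\{v_e:e\in\mathcal{D}\}$ spans a space of dimension $\sum_i(|\X_i|-1)$. In the minimum we may therefore assume that $\mathcal{D}$ contains every edge within a component. The orthogonal complement in $\mathbb{A}^r$ of $\{u_e:e\notin\mathcal{D}\}$ then consists of those $K$ for which $\Theta K\Theta^\T$ is block diagonal with blocks $\X_1,\dots,\X_c$.

The map $K\mapsto\Theta K\Theta^\T$ is a bijection onto the skew-symmetric matrices whose columns lie in the column space of $\Theta$. Such a matrix is block diagonal exactly when it is a sum of $c$ skew-symmetric matrices, the $i$th having its columns in the space that defines $d(\X_i)$. The complement therefore has dimension $\sum_i\binom{d(\X_i)}{2}$, and
$$\delta=\max_{\X_1,\dots,\X_c}\sum_{i=1}^c\phi(\X_i),\qquad\phi(\X)=\binom{d(\X)}{2}+1-|\X|,$$
where the maximum is over partitions of $\{1,\dots,p\}$.

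Singletons have $\phi=0$, so $\delta\geq\max_{\X\neq\emptyset}\phi(\X)\geq0$. Suppose that $\X$ and $\X'$ are disjoint and nonempty, and both have $\phi>0$. Then $d(\X),d(\X')\geq2$ and $d(\X\cup\X')\geq d(\X)+d(\X')$, so
$$\phi(\X\cup\X')\geq\phi(\X)+\phi(\X')+d(\X)d(\X')-1>\phi(\X)+\phi(\X').$$
An optimal partition thus has at most one part with $\phi>0$, and $\delta=\max_{\X\neq\emptyset}\phi(\X)$. A nonempty set with $d(\X)=0$ has $\phi(\X)\leq0$, and one with $d(\X)=d\geq1$ has $\phi(\X)\leq\binom d2+1-w_d$. A set attaining $w_d$ has $\phi(\X)\geq\binom d2+1-w_d$. This gives the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Let $\F$ be the set of shared variables and $\R$ its complement, and use them as subscripts to select submatrices. Put $\Sigma=\Omega^{-1}$ and $B=\Sigma\Theta$. By \eqref{eq:delta}, $\delta(\Omega,\Theta)$ is the dimension of the space of $K\in\mathbb{A}^r$ such that $B_\F K=0$ and $B_\R K\Theta_\R^\T$ has zero diagonal.

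We claim that for any fixed subspace $\mathcal{N}\subseteq\mathbb{R}^r$ and almost every $(\Sigma_{\F\F},\Sigma_{\F\R})$,
\begin{equation}\label{eq:generic}
\dim(\mathcal{N}\cap\ker B_\F)=\max(0,\dim\mathcal{N}-f).
\end{equation}
The rank of $B_\F$ on $\mathcal{N}$ is the rank of the bilinear form $\Sigma$ between $\mathbb{R}^\F$ and $\Theta\mathcal{N}$. It suffices to find one symmetric $\Sigma$ for which this rank is $t=\min(f,\dim\mathcal{N})$. Choose matrices $Y_1$ and $Y_2$ with $t$ orthonormal columns in these two spaces. By the singular value decomposition we may assume that $D=Y_1^\T Y_2$ is diagonal. Then $\Sigma=Y_1Y_2^\T+Y_2Y_1^\T$ gives the invertible matrix $Y_1^\T\Sigma Y_2=I_t+D^2$, which proves the claim.

Fix $(\Sigma_{\F\F},\Sigma_{\F\R})$ so that \eqref{eq:generic} holds for each of the spaces
$$\mathcal{N}(\X)=\{v:\Theta v\text{ is supported on }\X\cup\F\},\qquad\X\subseteq\R .$$
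These include $\mathcal{N}(\R)=\mathbb{R}^r$. If $f\geq r$, then $B_\F$ is injective and $\delta=0$. Otherwise let the $r-f$ columns of $Q$ be a basis of $\ker B_\F$. Then $B_\F K=0$ if and only if $K=QK'Q^\T$ with $K'\in\mathbb{A}^{r-f}$. Put
$$\Theta'=\Theta_\R Q,\qquad\Sigma'=\Omega_{\R\R}^{-1}=\Sigma_{\R\R}-\Sigma_{\R\F}\Sigma_{\F\F}^{-1}\Sigma_{\F\R}.$$
Since $\Theta Q=\Omega BQ$ and $B_\F Q=0$, we have $B_\R Q=\Sigma'\Theta'$. In particular, $\Theta'$ has the same rank as $BQ$, namely $r-f$. The remaining condition on $K$ says that $\Sigma'\Theta'K'\Theta'^\T$ has zero diagonal.

As $\Sigma_{\R\R}$ varies, $\Theta'$ is fixed and $\Sigma'$ is a translate of $\Sigma_{\R\R}$. So Lemma \ref{lem:specific} applies to $(\Sigma',\Theta')$ for almost every $\Sigma_{\R\R}$. By \eqref{eq:generic}, the weight $w_d$ of $\Theta'$ is the number $w_{d+f}$ of the theorem. Fubini's theorem gives \eqref{eq:formula} for almost every $\Sigma$, and hence for almost every $\Omega$. At the remaining $\Omega$, the rank in \eqref{eq:delta} can only be smaller.
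\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
In this subsection, $c$ and $C$ are positive constants depending only on $k_1$ and $\alpha$. We use the following facts about an $N\times d$ matrix $\Xi$ of independent standard normal variables with $N\geq d$ \citep{DS}. First, $E\|\Xi\|\leq N^{1/2}+d^{1/2}$. Second, each of the events
\begin{equation}\label{eq:DS}
\|\Xi\|>N^{1/2}+d^{1/2}+t,\qquad\sigma_d(\Xi)<N^{1/2}-d^{1/2}-t
\end{equation}
has probability at most $\exp(-t^2/2)$.

Write $X=m^{1/2}\hat B=m^{1/2}B_*+\Sigma_*^{1/2}\Xi$, where $\Xi$ is a $p\times r$ standard normal matrix. Then
$$\hat B^\T\Theta_*=\Gamma+m^{-1/2}Z,\qquad\Gamma=\Theta_*^\T\Sigma_*\Theta_*,\qquad Z=\Xi^\T\Sigma_*^{1/2}\Theta_* .$$
The eigenvalues of $\Gamma$ lie in $[k_1^{-3},k_1^3]$, and the rows of $Z$ are independent ${\rm N}_r(0,\Gamma)$ vectors. Hence $E\|Z\|\leq Cr^{1/2}$ and $E\|Z\|_F\leq Cr$. Let $\rho_1$ and $\rho_F$ be the $L_1$ and Frobenius distances from $\Theta_*$ to $\mathcal{C}(\hat B)$.

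\begin{lemma}\label{lem:upper}
Under Assumptions \ref{A2} and \ref{A3},
$$E\rho_1\leq Cr^2s^{1/2}(m+r^2+rs\log p)^{-1/2},\qquad E\rho_F\leq Cr(m+p)^{-1/2}.$$
\end{lemma}

\begin{proof}
We give three approximations to $\Theta_*$. First, zero lies in the closure of $\mathcal{C}(\hat B)$, so
\begin{equation}\label{eq:b1}
\rho_1\leq k_1rs^{1/2},\qquad\rho_F\leq k_1r^{1/2}.
\end{equation}

Second, we use only the informative variables. If $m^{-1/2}\|Z\|\leq k_1^{-3}/2$, let $M=\Theta_*(\Gamma+m^{-1/2}Z)^{-1}\Gamma$. Then $\hat B^\T M=\Gamma$, so $M\in\mathcal{C}(\hat B)$ by Lemma \ref{lem:cone}. Otherwise let $M=0$. In both cases $M-\Theta_*=\Theta_*Y$ with $\|Y\|\leq2k_1^3m^{-1/2}\|Z\|$. The matrix $\Theta_*Y$ has Frobenius norm at most $k_1r^{1/2}\|Y\|$ and has at most $r^2s$ nonzero entries. Therefore
\begin{equation}\label{eq:b2}
E\rho_1\leq Cr^2(s/m)^{1/2},\qquad E\rho_F\leq Crm^{-1/2}.
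\end{equation}

Third, we use all of the variables to show that
\begin{equation}\label{eq:b3}
E\rho_1\leq Cr^{3/2}(\log p)^{-1/2},\qquad E\rho_F\leq Crp^{-1/2}.
\end{equation}
For bounded $p$ this follows from \eqref{eq:b1}, so we assume that $p$ is large. If $X^\T D=-Z$, then $\hat B^\T(\Theta_*+D)=\Gamma$, and so $\Theta_*+D\in\mathcal{C}(\hat B)$. Choose $D$ of least norm, using linear programming duality on each column for the $L_1$ norm. This gives
\begin{equation}\label{eq:quot}
\rho_F\leq\frac{\|Z\|_F}{\sigma_r(X)},\qquad\rho_1\leq\frac{r^{1/2}\|Z\|_F}{\kappa},\qquad\kappa=\min_{\|v\|=1}\|Xv\|_\infty .
\end{equation}
Projecting $\Sigma_*^{-1/2}X$ onto the orthogonal complement of the columns of $\Sigma_*^{-1/2}B_*$ leaves a $(p-r)\times r$ standard normal matrix. By \eqref{eq:DS}, $\sigma_r(X)\geq cp^{1/2}$ with probability at least $1-1/p$.

The bound on $\kappa$ is a noncentral version of the quotient property of Gaussian matrices \citep{Woj}. We may assume $m\leq rs\log p$, since otherwise the $L_1$ bound in \eqref{eq:b3} follows from \eqref{eq:b2}. Then $\|X\|\leq p$ with probability at least $1-1/(2p)$. Let $\gamma=(1+\alpha)/2$, and define $t>0$ by $4k_1t^2=(1-\gamma)\log p$. For a unit vector $v$, the vector $Xv$ is normal with covariance matrix $\Sigma_*$. It is thus distributed as $k_1^{-1/2}g$ plus an independent vector, where $g$ is standard normal. Conditioning on the independent vector,
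$${\rm pr}(\|Xv\|_\infty\leq2t)\leq{\rm pr}(|g_1|\leq2k_1^{1/2}t)^p\leq(1-p^{\gamma-1})^p\leq\exp(-p^\gamma),$$
where we used ${\rm pr}(|g_1|>x)\geq\exp(-x^2)$ for large $x$. The unit sphere has a $(1/p)$-net with at most $(3p)^r$ points, and $(3p)^r\exp(-p^\gamma)\leq1/(2p)$ because $r\leq p^\alpha$. Hence $\kappa\geq2t-1\geq c(\log p)^{1/2}$ with probability at least $1-1/p$.

Using \eqref{eq:quot} on these events and \eqref{eq:b1} on their complements proves \eqref{eq:b3}. Taking the smallest of \eqref{eq:b1}--\eqref{eq:b3} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\Omega_*=I_p$, and let the columns of $\Theta_*$ have disjoint supports of size $s$, with nonzero entries $s^{-1/2}$. Then
$$E\rho_1\geq cr^2s^{1/2}(m+r^2+rs\log p)^{-1/2},\qquad E\rho_F\geq cr(m+p)^{-1/2}.$$
\end{lemma}

\begin{proof}
Here $\Gamma=I_r$ and $Z$ is standard normal. Also $\Xi=\Theta_*Z^\T+\Xi_\perp$, where $\Xi_\perp=(I_p-\Theta_*\Theta_*^\T)\Xi$ is independent of $Z$. Let $K\in\mathbb{A}^r$ be the matrix of signs of $Z-Z^\T$. For every $M\in\mathcal{C}(\hat B)$, the matrix $X^\T M$ is symmetric, so
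$$\langle XK,\Theta_*-M\rangle=\langle K,Z\rangle=\sum_{i<j}|Z_{ij}-Z_{ji}|\equiv W .$$
Consequently $\rho_1\geq W/\|XK\|_\infty$ and $\rho_F\geq W/\|XK\|_F$.

We have $E\|XK\|_F\leq rE\|X\|\leq r(m^{1/2}+2p^{1/2})$. For the other norm, write
$$XK=m^{1/2}\Theta_*K+\Theta_*Z^\T K+\Xi_\perp K .$$
The entries of the first two terms are bounded in absolute value by $(m/s)^{1/2}$ and $(r/s)^{1/2}\|Z\|$. Given $Z$, the entries of the third are centred normal with variance at most $r$. Hence
$$E\|XK\|_\infty\leq(m/s)^{1/2}+2rs^{-1/2}+\{2r\log(2pr)\}^{1/2}\leq Cs^{-1/2}(m+r^2+rs\log p)^{1/2}.$$
By the Cauchy--Schwarz inequality, $W^{1/2}\geq\binom r2^{-1/2}\sum_{i<j}|Z_{ij}-Z_{ji}|^{1/2}$, so $EW^{1/2}\geq cr$. The same inequality gives $E(W/Y)\geq(EW^{1/2})^2/EY$ for any positive random variable $Y$. Taking $Y=\|XK\|_\infty$ and $Y=\|XK\|_F$ completes the proof.
\end{proof}

The last lemma uses standard arguments, similar to those of \citet{CL} and \citet{CZ} for two classes.

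\begin{lemma}\label{lem:direct}
Under Assumption \ref{A3}, $R_1\asymp rs(\log p/m)^{1/2}$ and $R_F\asymp(rs\log p/m)^{1/2}$.
\end{lemma}

\begin{proof}
Let $S$ be the unbiased pooled covariance matrix, which has $r(m-1)\geq m$ degrees of freedom, and let $\bar x_j$ be the $j$th sample mean. Estimate $\beta_{*j}$ by minimizing $\|S\beta-\bar x_j\|_\infty$ over vectors with at most $s$ nonzero entries and $\|\beta\|\leq k_1$. The error $u$ has at most $2s$ nonzero entries, and satisfies $\|u\|\leq2k_1$ and $\|Su\|_\infty\leq2\eta$, where $\eta=\|S\beta_{*j}-\bar x_j\|_\infty$. Bernstein's inequality and a union bound give $E\eta^2\leq C\log p/m$.

By \eqref{eq:DS} and a union bound over supports, all vectors $v$ with at most $2s$ nonzero entries satisfy $v^\T Sv\geq v^\T\Sigma_*v/4$, except with probability $p^{2s}e^{-m/32}\leq e^{-m/64}$. When this holds,
$$\|u\|^2/(4k_1)\leq u^\T Su\leq2\eta(2s)^{1/2}\|u\| .$$
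Thus $E\|u\|^2\leq Cs\log p/m$. Since $|u|_1\leq(2s)^{1/2}\|u\|$, both upper bounds follow.

For the lower bounds, take $\Omega_*=I_p$. Form $rs$ disjoint blocks of $q=\lfloor p/(rs)\rfloor\geq\max(4,p^{1-\alpha})$ variables, and assign $s$ blocks to each column of $\Theta_*$. In the first block of each column put a one at a fixed position. In each other block put $\tau=\{\log q/(4m)\}^{1/2}$ at an independent uniformly chosen position. The columns are orthogonal with squared norms in $[1,2]$, so Assumption \ref{A2} holds.

Given any estimator, guess each random position by the largest estimated entry of its block. Changing one position gives Kullback--Leibler divergence $m\tau^2=(\log q)/4$. By Fano's inequality, each guess is wrong with probability at least $1-1/4-\log2/\log q\geq1/4$. A wrong guess entails an error of at least $\tau/2$ in some entry of the block. If $h$ guesses are wrong, the $L_1$ error is at least $\tau h/2$, and the Frobenius error is at least $\tau h^{1/2}/2\geq\tau h(rs)^{-1/2}/2$. Since $Eh\geq r(s-1)/4$, both lower bounds follow.
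\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Fix either norm, denote it by $|\cdot|$, and drop the subscripts. Every plug-in estimator has error at least $\rho$, so $R^{\rm plug}\geq\max(R,\sup E\rho)$, where the supremum is over the parameters satisfying Assumption \ref{A2}.

Conversely, take any estimator $\check\Theta$ and any $\epsilon>0$. Let $\hat\Omega$ be the first member of a fixed dense sequence in $\mathbb{S}^p_+$ for which $|\hat\Omega\hat B-\check\Theta|$ exceeds the distance from $\check\Theta$ to $\mathcal{C}(\hat B)$ by less than $\epsilon$. That distance is at most $|\check\Theta-\Theta_*|+\rho$, so
$$|\hat\Omega\hat B-\Theta_*|\leq2|\check\Theta-\Theta_*|+\rho+\epsilon .$$
Hence $R^{\rm plug}\leq2R+\sup E\rho$. Lemmas \ref{lem:upper}--\ref{lem:direct} now give the result.
\end{proof}

\end{document}
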